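# What a Reservoir Subspace Can Certify: Exact Global Guarantees for Exchange-Stationary Points over Sparse Symmetric Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reservoir method of Kimiaei, Shabani and Breuß searches $m$-dimensional subspaces that can exchange $m$ coordinates at once, but its theory certifies only zero-coordinatewise (ZCW) stationarity, a one-exchange condition. We determine how much the additional dimensions can guarantee. Let $\kappa$ be the restricted condition number and let $m<r\le s$. Over every sign- and permutation-symmetric convex set, an $s$-sparse point that is optimal under $m$ exchanges attains at least the fraction
$$\min\Big\{1,\ \frac{s+(\kappa-1)m}{\kappa(\kappa r-(\kappa-1)m)}\Big\}$$
of the best $r$-sparse decrease from the origin. This fraction is attained on every nontrivial set of this kind. Thus matching the $r$-sparse optimum is guaranteed exactly when $s-m\ge\kappa^2(r-m)$, and below this threshold almost every support can be spurious. On the unit simplex we find a different exact threshold, for which a sparsity linear in $\kappa$ suffices. Without side constraints we also find the exact threshold for sparse recovery. The main tool is an unbiased random exchange that remains inside the symmetric set.

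**Keywords.** Cardinality-constrained optimization, symmetric sets, local search, approximation ratio, majorization.

## 1. Introduction

Algorithms for sparse learning usually stop when a prescribed family of support changes fails to lower the objective. Enlarging the family strengthens the stationarity condition and raises the cost of an iteration. Implications between such conditions do not tell us how much better the resulting points are. This paper measures that improvement exactly, in terms of the objective value.

### 1.1. Problem Formulation

We study
$$\min_{x\in\Omega_s}f(x),\qquad \Omega_s:=C\cap C_s,\qquad C_s:=\{x\in\mathbb R^n:\|x\|_0\le s\},$$
where $f$ is continuously differentiable with gradient $g$, and $C$ is closed, convex and symmetric in the sense of Subsection 2.1. We fix integers $0\le m<r\le s<n$ with $\Omega_r\neq\emptyset$. The benchmark is $f_r:=\min_{\Omega_r}f$, which for $r=s$ is the global optimal value.

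**Support sets.** We write $I_1(x)$ for the support of $x$. A *super support* of $x$ is an $s$-element index set containing $I_1(x)$.

**Assumption 1.** There are $0<\mu\le L$ such that
$$\frac\mu2\|u-v\|^2\le f(u)-f(v)-\langle g(v),u-v\rangle\le\frac L2\|u-v\|^2$$
for all $u,v\in C$ with $|I_1(u)\cup I_1(v)|\le s+r$. We put $\kappa:=L/\mu$.

This assumption holds throughout. It implies that $f_r$ is attained.

**The question.** The RZCW-PSS method [11] builds a subspace from $m$ reservoir directions, each carrying one inactive coordinate. The parameter $m$ does not appear in its stationarity guarantee. We ask how good a point must be when no exchange of $m$ coordinates improves it, and how the answer depends on $C$.

### 1.2. Related Works

#### 1.2.1. Stationarity Hierarchies

Beck and Eldar [4] introduced coordinatewise optimality for $C=\mathbb R^n$. Beck and Hallak [5] extended it to symmetric sets and defined ZCW points; see also Lu [14]. Hazimeh and Mazumder [9] consider a hierarchy of swaps of growing size for penalized regression. These works order the conditions and give algorithms that reach them.

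#### 1.2.2. Global Guarantees

**Without side constraints.** Single replacements match $f_r$ when $s$ is of order $\kappa^2r$ [17, 2], and Axiotis and Sviridenko [2] show that this order is necessary for orthogonal matching pursuit with replacement. Fujii [8] proves the approximation ratio $1/\kappa^2$ for single swaps at $s=r$. Liu and Barber [13] show that $s/r=\kappa^2$ is the exact threshold for hard thresholding, and that the best thresholding operator has threshold $2\kappa-1$. Sparsity $O(\kappa r)$ is also achieved in [2, 3], and a smaller power of $\kappa$ is conditionally intractable [12].

**Recovery.** Replacement methods recover a sparse minimizer when $s>\kappa^2r/4$ [2]. For low-rank factorizations, Zhang [18] obtained the sharp condition $s>(\kappa-1)^2r/4$, with ranks in place of sparsity levels.

**With side constraints.** De Vazelhes, Yuan and Gu [6] analyze hard thresholding over support-preserving sets, which include the sign-symmetric ones. For nonnegative $f$ they reach the value $(1+2\rho)f_r$ with sparsity of order $\kappa^2r/\rho^2$.

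We know of no exact guarantee in terms of the exchange size $m$, even for $C=\mathbb R^n$.

#### 1.2.3. Unbiased Sparsification

Comparing a vector with a random sparse vector of the same mean is Maurey's classical argument, and it is used for smooth losses in [17]. The rounding in Subsection 3.1 is the minimum-variance resampling of Fearnhead and Clifford [7], whose second moment is the squared $k$-support norm [1]. Its sorted output is the sparse majorant used by Kim, Tawarmalani and Richard [10] to convexify sparse symmetric sets. Our addition is Lemma 2, which merges two separately rounded blocks without leaving $C$.

### 1.3. Our Contribution

Call a point $m$-CW if no exchange of at most $m$ indices, followed by reoptimization, improves it. We place ZCW points at level $m=0$. Define
$$R_m(s,r):=\frac{s+(\kappa-1)m}{\kappa(\kappa r-(\kappa-1)m)},\qquad \gamma_m:=\sqrt{\frac{s-m}{r-m}},$$
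$$\chi:=\frac{s+r}{2\sqrt{sr}},\qquad \kappa_m:=\frac r{r-m}+2\sqrt{\frac s{r-m}}.$$

**(i) A threshold for all symmetric sets.** Every $m$-CW point satisfies $f(x)\le f_r$ if $\kappa\le\gamma_m$ (Theorem 1). There is no multiplicative loss.

**(ii) A linear threshold on the simplex.** If $C$ lies in the unit simplex, then $\kappa\le\chi\gamma_m$ suffices. For ZCW points this reads $s\ge(2\kappa-1)r$.

**(iii) The approximation ratio.** On solid sets, which include all sign-symmetric ones, an $m$-CW point gains the fraction $\min\{1,R_m(s,r)\}$ of $f(0)-f_r$ (Theorem 2).

**(iv) Recovery.** For $C=\mathbb R^n$, an $r$-sparse minimizer is the only $m$-CW point if $\kappa<\kappa_m$ (Theorem 3).

**(v) Sharpness.** For every $m\ge1$, all four results are exact (Theorem 4). Beyond the thresholds in (i) and (ii), all but a fraction $rs/n$ of the supports can carry an $m$-CW point worse than $f_r$.

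For $m=0$ and $C=\mathbb R^n$, the formulas reduce to the constants of [8, 13, 18]. The dependence on $m$ and on $C$ is what is new.

## 2. Preliminaries

### 2.1. Symmetric Sets and Majorization

Following [5], we assume that $C$ is invariant under permutations and is either contained in $\mathbb R^n_+$ (*nonnegative type-1*) or invariant under sign changes (*type-2*). We distinguish two subclasses.

- $C$ is **solid** if it is type-2, or if it is nonnegative type-1 and $0\le u\le x\in C$ implies $u\in C$. In both cases, shrinking any entries of a feasible point toward zero preserves feasibility. Examples are $\mathbb R^n$, $\mathbb R^n_+$, centered boxes, $\ell_p$-balls and $\{x\ge0:\sum_ix_i\le1\}$.
- $C$ is a **budget set** if it lies in the unit simplex $\{x\ge0:\sum_ix_i=1\}$.

For $v\in\mathbb R^I_+$ and real $\ell\ge0$, let
$$\mathsf S_v(\ell):=\max\Big\{\langle c,v\rangle:\ c\in[0,1]^I,\ \sum_ic_i\le\ell\Big\}.$$
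For integer $\ell$ this is the sum of the $\ell$ largest entries. It is convex in $v$, and concave and nondecreasing in $\ell$. We use the following classical fact [15].

**Fact 1.** Let $u,z\in\mathbb R^I_+$ satisfy $\mathsf S_u(\ell)\le\mathsf S_z(\ell)$ for all integers $\ell\ge0$. Then $u\le z'$ for some convex combination $z'$ of permutations of $z$. If $\|u\|_1=\|z\|_1$, then $u=z'$.

### 2.2. ZCW and $m$-CW Stationary Points

A point $x\in\Omega_s$ is *basic feasible* if $\langle g(x),u-x\rangle\ge0$ for every $u\in C$ supported in a super support of $x$.

Put $h:=-g(x)$ for nonnegative type-1 sets and $h:=|g(x)|$ for type-2 sets. Let $q$ minimize $h_q$ among the active indices of smallest magnitude, and let $j$ maximize $h_j$ among the inactive indices. A basic feasible point is **ZCW** [5, 11] if $f(x)\le f(u)$ for all $u\in C$ supported in $T^*$. Here $T^*$ is $(I_1(x)\setminus\{q\})\cup\{j\}$, completed to size $s$ by inactive indices of largest score. For $x=0$, only basic feasibility is required.

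For $m\ge1$, we call $x\in\Omega_s$ an **$m$-CW point** if
$$f(x)\le f(u)\quad\text{whenever}\quad u\in C,\quad I_1(u)\subseteq T,\quad |T|=s,\quad |I_1(x)\setminus T|\le m.$$
Every such point is ZCW. By convention, "$0$-CW" means ZCW.

The next proposition connects this notion with the reservoir.

**Proposition 1 (Reach of a reservoir subspace).** *Let $x\in\Omega_s$ with $\|x\|_0=s$, and let $m\ge1$.*

*(a) Suppose $C$ is solid and $x$ is $m$-CW. Then no candidate from Steps S1c–S1e of RZCW-PSS improves $x$, whatever the reservoir, provided at most $m$ directions are used per subspace and the optional polishing is off.*

*(b) Suppose $C=\mathbb R^n$ and $x$ is not $m$-CW. Then some reservoir generates, from at most $m$ directions, a subspace containing a feasible improving step.*

*Proof.* (a) Each direction has at most one inactive coordinate. Projection onto $\Omega_s$ keeps zero entries zero, since resetting such an entry would preserve feasibility and reduce the distance. The swap and injection steps introduce one new index. So every candidate has at most $m$ nonzero entries outside $I_1(x)$. Completing its support by indices of $I_1(x)$ gives a set $T$ as in the definition.

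(b) Let $u$ be an improving point with new indices $j_1,\dots,j_t$, where $t\le m$. Then $u$ vanishes at $t$ active indices $q_1,\dots,q_t$. Put $d_i:=u_{j_i}e_{j_i}-x_{q_i}e_{q_i}$, and add the remaining part of $u-x$ to $d_1$. If $t=0$, put $d_1:=u-x$. The points $x+d_i$ are $s$-sparse, they generate the directions $d_i$, and $u=x+\sum_id_i$. ∎

## 3. Our Randomized Exchange

Fix $x\in\Omega_s$ and $y\in\Omega_r$. Choose a super support $S$ of $x$ containing as many indices of $I_1(y)$ as possible, and set
$$W:=S\cap I_1(y),\qquad P:=S\setminus W,\qquad K:=I_1(y)\setminus S.$$
Their sizes $o,p,k$ satisfy
$$p=s-o,\qquad k\le r-o\le p.\tag{1}$$
If $K\ne\emptyset$, then $x$ has no zero entry in $P$, since such an index could be traded for one in $K$.

If $x$ is $m$-CW and $k\le m$, then $f(x)\le f(y)$. For $m\ge1$, exchange $k$ indices of $P$ for $K$. For $m=0$, use basic feasibility and Assumption 1.

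In this section we therefore assume $1\le m<k$. We construct a random feasible point that keeps $p-m$ indices of $P$ and $m$ indices of $K$.

### 3.1. Rounding One Block

Let $v$ have $N=N_1+N_0$ entries, all positive, where $N_1,N_0\ge1$. Choose $\tau>0$ so that the numbers $\pi_i:=\min\{1,v_i/\tau\}$ sum to $N_1$. The vector $\pi$ is a convex combination of $0/1$ vectors with $N_1$ ones. Hence there is a random set of exactly $N_1$ indices that contains each $i$ with probability $\pi_i$.

Let $\hat v_i:=v_i/\pi_i=\max\{v_i,\tau\}$ on this set and $\hat v_i:=0$ elsewhere. Then $\mathbb E\hat v=v$. Define
$$M:=\sum_iv_i(1-\pi_i)>0,\qquad V:=\mathbb E\|\hat v-v\|^2.$$

**Lemma 1 (One block).** *The sorted entries of $\hat v$ are deterministic, and $\|\hat v\|_1=\|v\|_1$. Moreover,*
$$V=\tau M,\qquad M\le\frac{\tau N_1N_0}{N},\qquad V\le\frac{N_0}{N_1}\frac{\|v\|_1^2}{N}\le\frac{N_0}{N_1}\|v\|^2,\tag{2}$$
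*and, for all $\alpha,\beta\in[0,1]$,*
$$\mathsf S_v(\alpha N_1+\beta N_0)\ge\mathsf S_{\hat v}(\alpha N_1)+(\beta-\alpha)M.\tag{3}$$

*Proof.* Let $J:=\{i:\pi_i=1\}$ and $t:=|J|<N_1$. The nonzero entries of $\hat v$ are the $v_i$ with $i\in J$, together with $N_1-t$ copies of $\tau$. Since $\sum_{i\notin J}v_i=(N_1-t)\tau$, the first two claims follow.

Next, $M=\tau\sum_i\pi_i(1-\pi_i)$ and $V=\tau^2\sum_i\pi_i(1-\pi_i)$. The bounds $\sum_i\pi_i^2\ge N_1^2/N$ and $\tau N_1\le\|v\|_1$ give (2).

For (3), we first find $c$ with
$$0\le c\le\pi,\qquad \sum_ic_i=\alpha N_1,\qquad \langle c,v\rangle\ge\mathsf S_{\hat v}(\alpha N_1)-\alpha M.$$
If $\alpha N_1\le t$, place $c$ on the largest entries in $J$. Otherwise take $c_i=1$ on $J$ and $c_i=\alpha'\pi_i$ off $J$, where $\alpha':=(\alpha N_1-t)/(N_1-t)\le\alpha$. In this case the identity $\sum_{i\notin J}\pi_iv_i=(N_1-t)\tau-M$ gives $\langle c,v\rangle=\mathsf S_{\hat v}(\alpha N_1)-\alpha'M$.

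The vector $c+\beta(\mathbf 1-\pi)$ lies in $[0,1]^N$ and has sum $\alpha N_1+\beta N_0$. Its inner product with $v$ is $\langle c,v\rangle+\beta M$, which proves (3). ∎

### 3.2. Merging Two Blocks

Round $a:=|x_P|$ with $N_1=p-m$, and round $b:=|y_K|$ with $N_1=m$. We label the associated quantities by $a$ and $b$, and put
$$\nu_a:=\frac m{p-m},\qquad \nu_b:=\frac{k-m}m,\qquad \rho_0:=\frac{\tau_a}{\tau_b},\qquad \rho_1:=\frac{M_a}{M_b}.$$
Write $\oplus$ for concatenation. A pair $0<\sigma\le\rho$ is **admissible** if
$$\mathsf S_{\hat a\oplus\sigma\hat b}(\ell)\le\mathsf S_a(\ell)+\rho\,\mathsf S_b(\ell)\qquad\text{for all integers }\ell\ge0.\tag{4}$$

Admissibility will ensure feasibility. The ratio that best balances the two variances is $\sqrt{V_a/V_b}$, and by (2),
$$V_a/V_b=\rho_0\rho_1.\tag{5}$$
The next lemma shows that $\rho_0$ and $\rho_1$ are both admissible, for different reasons, and hence so is their geometric mean.

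**Lemma 2 (Admissible ratios).** *A pair $0<\sigma\le\rho$ is admissible in each of the following cases:*

*(i) $0\le\rho M_b-M_a\le(\rho-\sigma)m\tau_b$;*

*(ii) $\sigma$ lies in the closed interval with endpoints $\rho_0$ and $\rho_1$.*

*Proof.* The vector $\hat a\oplus\sigma\hat b$ has $p$ nonzero entries, so it suffices to treat $\ell\le p$.

(i) Suppose its $\ell$ largest entries consist of $\alpha(p-m)$ entries of $\hat a$ and $\beta m$ entries of $\sigma\hat b$. Since $k\le p$, we have $\ell\ge\beta m+\alpha(k-m)$. Applying (3) to each block gives
$$\mathsf S_a(\ell)\ge\mathsf S_{\hat a}(\alpha(p-m))+(\beta-\alpha)M_a,\qquad \mathsf S_b(\ell)\ge\mathsf S_{\hat b}(\beta m)+(\alpha-\beta)M_b.$$
Also $\mathsf S_{\hat b}(\beta m)\ge\beta m\tau_b$. The right side of (4) therefore exceeds the left side by at least
$$\alpha(\rho M_b-M_a)+\beta\big[(\rho-\sigma)m\tau_b-(\rho M_b-M_a)\big]\ge0.$$

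(ii) Increasing $\rho$ preserves (4), so let $\rho=\sigma$. The left side of (4) is then convex in $\sigma$ and the right side is affine. It remains to check the endpoints, and $\rho_1$ is covered by (i).

At $\sigma=\rho_0$, the two blocks have the same rounding level $\tau_a$. The sorted vector $\hat a\oplus\rho_0\hat b$ begins with some number $t$ of unchanged entries of $a\oplus\rho_0b$, followed by $p-t$ copies of $\tau_a$. Thus (4) holds for $\ell\le t$. At $\ell=p$, both sides equal $\|a\|_1+\rho_0\|b\|_1$. On $[t,p]$ the left side is affine in $\ell$ and the right side is concave, so (4) holds there too. ∎

### 3.3. The Exchange Inequality

**Lemma 3 (Feasible unbiased exchange).** *Let $x$ be $m$-CW and let $(\sigma,\rho)$ be admissible. Suppose that $\sigma=\rho$ or that $C$ is solid. Put*
$$\theta:=\frac\sigma\rho,\qquad \xi:=\frac1{1+\rho},\qquad \zeta:=\sigma\xi,\qquad w:=\xi x+\zeta y.$$
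*Then*
$$(1-\xi)\big[f(x)-\theta f(y)-(1-\theta)f(0)\big]\le\frac\mu2E,\tag{6}$$
*where*
$$E:=\kappa(\xi^2V_a+\zeta^2V_b)-\big(\xi\|x\|^2+\zeta\|y\|^2-\|w\|^2\big).$$

*Proof.* Define a random vector $u$, zero outside $S\cup K$, by
$$u_W:=w_W,\qquad u_P:=\xi\operatorname{sign}(x_P)\circ\hat a,\qquad u_K:=\zeta\operatorname{sign}(y_K)\circ\hat b.$$

**(i) Feasibility.** Obtain $x',y'\in C$ from $|x|,|y|$ by sorting the entries indexed by $P\cup K$ in decreasing order. Then $z:=\xi x'+\xi\rho y'\in C$. By (4) and Fact 1, applied on $P\cup K$, there is $z'\in C$ with $z'_W=z_W$ and $|u|\le z'$.

If $C$ is solid, this gives $u\in C$. Otherwise $C$ is nonnegative and $\sigma=\rho$. Then $u_W=z_W$ and the sums over $P\cup K$ agree, so $u=z'\in C$.

**(ii) Stationarity.** The vector $u$ is supported in a set obtained from $S$ by exchanging $m$ indices, and $\mathbb Eu=w$. The $m$-CW property and Assumption 1 give
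$$f(x)\le\mathbb Ef(u)\le f(w)+\frac L2(\xi^2V_a+\zeta^2V_b).$$

**(iii) Convexity.** The function $f-\frac\mu2\|\cdot\|^2$ is convex on the points of $C$ supported in $S\cup K$. Hence
$$f(w)\le\xi f(x)+\zeta f(y)+(1-\xi-\zeta)f(0)-\frac\mu2\big(\xi\|x\|^2+\zeta\|y\|^2-\|w\|^2\big).$$
The origin has positive weight only when $\sigma<\rho$, and then $0\in C$. Combining the two displays and using $\zeta=\theta(1-\xi)$ proves (6). ∎

## 4. Guarantees, Recovery, and Sharpness

We first prove a substitute for Lemma 3 at the ZCW level. Theorem 1 then uses the exchange with $\sigma=\rho$, and Theorem 2 uses it with $\sigma<\rho$. Theorem 3 combines a simpler exchange with conjugate duality. Theorem 4 supplies the matching examples.

We keep the notation of Section 3 and write $A:=\|x_P\|_1$ and $B:=\|y_K\|_1$.

### 4.1. Global Guarantees

**Lemma 4 (The ZCW estimate).** *If $x$ is ZCW and $k\ge1$, then*
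$$f(x)-f(y)\le\frac{LAB}p-\frac\mu2\|x-y\|^2.$$

*Proof.* For active $i$ we have $h_i=-g_i(x)\operatorname{sign}(x_i)$. In the type-2 case, this follows by testing basic feasibility with a sign flip.

Testing it with the exchange of the magnitudes of $x_i$ and $x_q$ gives $(|x_i|-|x_q|)(h_i-h_q)\ge0$. Together with the rule defining $q$, this shows that $h_q\le h_i$ for every active $i$.

Now move the magnitude $|x_q|$ to position $j$, with the favorable sign in the type-2 case. The new point is feasible and supported in $T^*$, so
$$0\le|x_q|(h_q-h_j)+L|x_q|^2.$$
Hence $h_l\le h_i+L|x_q|$ for every inactive $l$ and active $i$.

Move the entries $|y_l|$, $l\in K$, to distinct positions of $P$, with the signs of $x$. This turns $y$ into a point $\tilde y\in C$ supported in $S$. By basic feasibility,
$$\langle-g(x),y-x\rangle\le\langle-g(x),\tilde y-x\rangle+L|x_q|B\le L|x_q|B.$$
Since $|x_q|\le A/p$, the lower bound in Assumption 1 completes the proof. ∎

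**Theorem 1 (Thresholds for matching the $r$-sparse optimum).** *Let $x$ be $m$-CW, where $0\le m<r$. Then $f(x)\le f_r$ in each of the following cases:*

*(i) $\kappa\le\gamma_m$, that is, $s-m\ge\kappa^2(r-m)$;*

*(ii) $C$ is a budget set and $\kappa\le\chi\gamma_m$.*

*Proof.* Let $y\in\Omega_r$. We may assume $k>m$.

For $m\ge1$, take $\sigma=\rho=\sqrt{V_a/V_b}$. This pair is admissible by (5) and Lemma 2(ii). In Lemma 3 we then have $\theta=1$ and $\xi+\zeta=1$, so
$$E=\xi\zeta\big(2\kappa\sqrt{V_aV_b}-\|x-y\|^2\big).$$
By (2), $V_aV_b\le\nu_a\nu_bA^2B^2/(pk)$. Therefore $f(x)\le f(y)$ whenever
$$\kappa\sqrt{\frac{k-m}{p-m}}\cdot\frac{2AB}{\sqrt{pk}}\le\|x-y\|^2.\tag{7}$$
For $m=0$, Lemma 4 gives the same criterion. By (1), $(p-m)/(k-m)\ge\gamma_m^2$.

(i) We have
$$\|x-y\|^2\ge\frac{A^2}p+\frac{B^2}k\ge\frac{2AB}{\sqrt{pk}},\tag{8}$$
so (7) holds.

(ii) It suffices to improve (8) by the factor $\chi$. Put $r':=k+o\le r$ and $\chi':=(s+r')/(2\sqrt{sr'})\ge\chi$. If $o=0$, then $A=B=1$ and the middle term of (8) equals $2\chi'/\sqrt{pk}$.

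If $o\ge1$, the entries of $y-x$ on $W$ sum to $A-B$. Thus
$$\|x-y\|^2\ge\frac{A^2}p+\frac{B^2}k+\frac{(A-B)^2}o=\frac1o\Big(\frac{sA^2}p+\frac{r'B^2}k-2AB\Big)\ge\frac{2AB}{\sqrt{pk}}\cdot\frac{\sqrt{sr'}-\sqrt{pk}}o.$$
The last factor is at least $\chi'$, because
$$\sqrt{\frac{pk}{sr'}}=\sqrt{\Big(1-\frac os\Big)\Big(1-\frac o{r'}\Big)}\le1-\frac o{2s}-\frac o{2r'}.\qquad∎$$

The next theorem covers all sparsity levels, including $s=r$.

**Theorem 2 (Approximation ratio).** *Let $C$ be solid and let $x$ be $m$-CW, where $0\le m<r$. Then*
$$f(0)-f(x)\ge\min\{1,R_m(s,r)\}\,\big(f(0)-f_r\big).$$

*Proof.* Let $y$ attain $f_r$, so that $f(y)\le f(0)$. We may assume $k>m$. By (7) and (8), we may also assume $\kappa^2(k-m)>p-m$, which is equivalent to $\theta:=R_m(p,k)<1$.

**(i) Reduction to $(p,k)$.** Write $R_m(s,r)=X/Y$ with $X:=s+(\kappa-1)m$. Since $Y\le\kappa^2X$, (1) gives
$$\theta\ge\frac{X-o}{Y-\kappa^2o}\ge\frac XY.$$
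It therefore suffices to prove $f(x)\le\theta f(y)+(1-\theta)f(0)$.

**(ii) The case $m=0$.** Basic feasibility gives $f(x)-f(0)\le-\frac\mu2\|x\|^2$. Together with Lemma 4, this yields
$$f(x)-\theta f(y)-(1-\theta)f(0)\le\frac{\theta LAB}p-\frac\mu2\Big(\frac{A^2}p+\frac{\theta B^2}k\Big).$$
Since $\theta=p/(\kappa^2k)$, the right side is nonpositive by the arithmetic–geometric mean inequality.

**(iii) Choice of the pair for $m\ge1$.** Here $\kappa^2\nu_a\nu_b>1$ and
$$\theta=\frac{1+\kappa\nu_a}{\kappa\nu_a(1+\kappa\nu_b)}.$$
Put $\omega:=\theta\kappa^2\nu_a\nu_b$. Substitution gives
$$\omega=\frac{\kappa\nu_b(1+\kappa\nu_a)}{1+\kappa\nu_b}>1,\qquad 1-\frac{1-\theta}{\theta\kappa\nu_b}=\frac1\omega.\tag{9}$$
Choose $\sigma:=\sqrt{\omega\rho_0\rho_1}$ and $\rho:=\sigma/\theta$.

**(iv) Admissibility.** We have $\sigma\ge\min\{\rho_0,\rho_1\}$. If $\sigma\le\max\{\rho_0,\rho_1\}$, then Lemma 2(ii) applies.

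Otherwise $\sigma>\rho_1$, so $\rho M_b-M_a\ge0$. Also $\sigma>\rho_0$, so $\sigma=\omega\rho_0\rho_1/\sigma<\omega\rho_1$. By (2), $m\tau_b\ge(1+1/\nu_b)M_b$. Using (9) and $\kappa\ge1$, we obtain
$$\rho M_b-(\rho-\sigma)m\tau_b\le\sigma M_b\Big(1-\frac{1-\theta}{\theta\nu_b}\Big)\le\frac{\sigma M_b}\omega\le M_a.$$
Thus Lemma 2(i) applies.

**(v) The sign of $E$.** The coordinates in $W$ contribute nonnegatively to $\xi\|x\|^2+\zeta\|y\|^2-\|w\|^2$, since $\xi+\zeta\le1$. By (2), this expression is therefore at least
$$\xi(1-\xi)\frac{V_a}{\nu_a}+\zeta(1-\zeta)\frac{V_b}{\nu_b}.$$
We have $(1-\xi)/\xi=\sigma/\theta$ and $(1-\zeta)/\xi=1+\sigma(1-\theta)/\theta$. Together with (9), these give
$$\frac E{\xi^2}\le\kappa V_a+\frac{\kappa\sigma^2V_b}\omega-\sigma\Big(\frac{V_a}{\theta\nu_a}+\frac{V_b}{\nu_b}\Big).$$
By (5), $\sigma^2=\omega V_a/V_b$, so the first two terms sum to $2\kappa V_a$. The subtracted term is at least
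$$2\sigma\sqrt{\frac{V_aV_b}{\theta\nu_a\nu_b}}=2\kappa V_a.$$
Hence $E\le0$, and Lemma 3 finishes the proof. ∎

### 4.2. Sparse Recovery

A larger condition number can be tolerated when the gradient at $y$ is small.

**Theorem 3 (Stable recovery).** *Let $C=\mathbb R^n$, $1\le m<r$ and $\kappa<\kappa_m$. There is a constant $c=c(\kappa,s,r,m)$ such that every $m$-CW point $x$ and every $y\in C_r$ satisfy*
$$\|x-y\|\le\frac cL\|g_U(y)\|,\qquad U:=I_1(x)\cup I_1(y).$$
*In particular, $x=y$ if $g(y)=0$.*

*Proof.* If $k\le m$, then $f(x)\le f(y)$, and Assumption 1 gives $\|x-y\|\le2\|g_U(y)\|/\mu$.

Let $\ell:=k-m\ge1$, so that $U=S\cup K$. Restrict $f$ to $\mathbb R^U$ and scale it so that $L=1$. Decreasing $\mu$ slightly if necessary, assume $\beta:=\kappa-1>0$. Let $G$ and $e$ be the restricted gradients at $x$ and $y$. Then $G_S=0$.

**(i) Dual form of stationarity.** Given $w\in\mathbb R^U$, keep $w_W$, a uniformly random set of $p-m$ entries of $w_P$, and a uniformly random set of $m$ entries of $w_K$. Rescale the last two blocks so that the mean is $w$. As in Lemma 3,
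$$f(x)\le f(w)+\frac{\nu_a}2\|w_P\|^2+\frac{\nu_b}2\|w_K\|^2.$$
Let $w$ minimize the right side and put $z:=\nabla f(w)$. Then $z_W=0$, $z_P=-\nu_aw_P$ and $z_K=-\nu_bw_K$. For the convex conjugate $f^*$ we have $f(w)=\langle z,w\rangle-f^*(z)$ and $f(x)=-f^*(G)$. Thus
$$2\big(f^*(z)-f^*(G)\big)+\frac{\|z_P\|^2}{\nu_a}+\frac{\|z_K\|^2}{\nu_b}\le0.\tag{10}$$

**(ii) Interpolation.** The function $f^*$ is $1$-strongly convex with $\kappa$-Lipschitz gradient. Hence
$$\psi(v):=f^*(v)-f^*(G)-\langle x,v-G\rangle-\tfrac12\|v-G\|^2$$
is convex with $\beta$-Lipschitz gradient, and both $\psi$ and $\nabla\psi$ vanish at $G$. Put $\Delta:=-\nabla\psi(e)=x-y+e-G$.

By [16, Theorem 2.1.5],
$$\psi(v)\ge\psi(v')+\langle\nabla\psi(v'),v-v'\rangle+\frac{\|\nabla\psi(v)-\nabla\psi(v')\|^2}{2\beta}.$$
For $\lambda\in[0,1]$, add this inequality at $(v,v')=(z,e),(e,G),(z,G)$ with weights $\lambda,\lambda,1-\lambda$. Since $\lambda\|\Gamma+\Delta\|^2+(1-\lambda)\|\Gamma\|^2\ge\lambda(1-\lambda)\|\Delta\|^2$ for every $\Gamma$, we get
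$$\psi(z)\ge-\lambda\langle\Delta,z-e\rangle+\frac{\lambda(2-\lambda)}{2\beta}\|\Delta\|^2.$$

Insert this in (10), using $x_P=\Delta_P-e_P$. The coefficients of $\|z_P\|^2$ and $\|z_K\|^2$ become $p/m$ and $k/\ell$. Minimizing over $z_P$ and $z_K$ gives
$$0\ge\|G\|^2-\frac mp\|(1-\lambda)\Delta_P-e_P\|^2-\frac\ell k\|G_K+\lambda\Delta_K\|^2+2\lambda\langle\Delta,e\rangle+\frac{\lambda(2-\lambda)}\beta\|\Delta\|^2.\tag{11}$$

**(iii) Completing the square.** Set
$$D:=m+\sqrt{p\ell},\qquad \lambda:=\frac mD,\qquad c_0:=\frac{m\ell}{D^2},\qquad \beta^*:=\frac m\ell+2\sqrt{\frac p\ell}.$$
By (1), $\beta^*\ge\kappa_m-1>\beta$. Direct calculation gives $\lambda(2-\lambda)=c_0\beta^*$, $\frac mp(1-\lambda)^2=c_0$ and
$$\|G\|^2-\frac\ell k\|G_K+\lambda\Delta_K\|^2=\frac mk\Big\|G_K-\frac\ell D\Delta_K\Big\|^2-c_0\|\Delta_K\|^2.$$
Therefore (11) implies
$$\frac mk\Big\|G_K-\frac\ell D\Delta_K\Big\|^2+c_0\Big(\frac{\beta^*}\beta-1\Big)\|\Delta\|^2\le2\|\Delta\|\|e\|+\|e\|^2.$$
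This bounds first $\|\Delta\|$ and then $\|G\|$ by a constant times $\|e\|$. Since $x-y=\Delta+G-e$ and there are finitely many pairs $(p,k)$, the theorem follows. ∎

**Remark 1 (The ZCW level).** Let $x$ be ZCW, with $e=0$ and $k\ge1$. The proof of Lemma 4 gives $\|G\|^2\le(k/p)\|x_P\|^2$. Cocoercivity gives $\|\Delta\|^2\le\beta\langle\Delta_K,G_K\rangle$, and so $\|x_P\|\le\beta\|G\|/2$. Together these force $\kappa\ge\kappa_0=1+2\sqrt{s/r}$. Exact recovery thus also holds at $m=0$ when $\kappa<\kappa_0$. This is the vector form of the condition in [18].

### 4.3. Sharpness

Call an $m$-CW point *spurious* if $f(x)>f_r$.

**Theorem 4 (Matching examples).** *Let $1\le m<r\le s$ and $n\ge s+r$, and fix an index set $T_0$ of size $r$. In each case below there is a quadratic $f$ that satisfies Assumption 1 with $L/\mu=\kappa$ and has the stated property.*

*(i) If $C\neq\{0\}$ is solid and $\kappa>\gamma_m$, then $f_r<f(0)$ and some $m$-CW point gives equality in Theorem 2.*

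*(ii) Under the same hypotheses, every $s$-set disjoint from $T_0$ supports a spurious $m$-CW point.*

*(iii) If $C$ is a budget set and $\kappa>\chi\gamma_m$, then every $s$-set disjoint from $T_0$ supports a spurious $m$-CW point.*

*(iv) If $C=\mathbb R^n$ and $\kappa\ge\kappa_m$, then $f$ has an $r$-sparse unconstrained minimizer and a spurious $m$-CW point.*

*Proof.* For a set $J$ disjoint from $T_0$ with $|J|\ge s$, define
$$\phi_1(u):=\frac1{\sqrt s}\sum_{i\in J}u_i,\qquad \phi_2(u):=\frac1{\sqrt r}\sum_{i\in T_0}u_i,\qquad Q(u):=\|u\|^2-\phi_1^2-\phi_2^2.$$
Let $u\in C_s$ have exactly $j$ nonzero entries in $T_0$. If $j=0$, then $\phi_2=0$ and $Q\ge0$. If $1\le j\le m$, the Cauchy–Schwarz inequality gives
$$Q(u)\ge\frac j{s-j}\phi_1^2+\frac{r-j}j\phi_2^2.\tag{12}$$
To show that a point with $s$ nonzero entries, all in $J$, is $m$-CW, it suffices to compare it with these points for $0\le j\le m$.

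**(i)** Let $|J|=s$ and $\alpha:=\sqrt{R_m(s,r)}<1$, and put
$$f(u):=\frac L2Q(u)+\frac\mu2\big[(\phi_1-\alpha)^2+(\phi_2-1)^2\big].\tag{13}$$
The Hessian has eigenvalues $\mu$ and $L$. For $x:=\alpha\mathbf 1_J/\sqrt s$ and $y:=\mathbf 1_{T_0}/\sqrt r$,
$$f(0)=\frac\mu2(1+\alpha^2),\qquad f(x)=\frac\mu2,\qquad f(y)=\frac\mu2\alpha^2.$$
If $j=0$, then $f(u)\ge\mu/2$. If $1\le j\le m$, insert (12) and minimize over $\phi_1$ and $\phi_2$:
$$f(u)\ge\frac\mu2\Big[1+\frac{\alpha^2\kappa j}{s+(\kappa-1)j}-\frac j{\kappa r-(\kappa-1)j}\Big]\ge\frac\mu2.$$
The last step holds because $R_j(s,r)$ increases with $j$.

Thus $x$ is $m$-CW and $f(0)-f(x)=R_m(s,r)(f(0)-f(y))$. A solid set other than $\{0\}$ contains all small nonnegative vectors. Replacing $f$ by $\varepsilon^2f(\cdot/\varepsilon)$ therefore places $\varepsilon x$ and $\varepsilon y$ in $C$ without changing the Hessian. Theorem 2 then forces equality.

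**(ii)** Let $J$ be the whole complement of $T_0$, and add to (13) the term
$$\frac{L-\mu}{2(1+\alpha^2)}(\phi_1+\alpha\phi_2-\alpha)^2.$$
It is nonnegative, and it vanishes at $y$ and at every $\alpha\mathbf 1_S/\sqrt s$ with $S\subseteq J$ and $|S|=s$. The estimates in (i) show that all of the latter points are spurious $m$-CW points.

The Hessian is now $LI-(L-\mu)vv^\top$, where
$$v:=\frac1{\sqrt{1+\alpha^2}}\Big(\frac{\alpha\mathbf 1_J}{\sqrt s}-\frac{\mathbf 1_{T_0}}{\sqrt r}\Big).$$
The entries of largest magnitude lie in $T_0$, so any $s+r$ entries of $v$ have norm at most $1$. Hence Assumption 1 holds. Rescale as in (i).

**(iii)** Averaging permutations of a point of $\Omega_r$ shows that $C$ contains $y:=\mathbf 1_{T_0}/r$ and every $\mathbf 1_S/s$ with $|S|=s$. Put $t:=\sum_{i\in T_0}u_i$ and $H:=1/s+1/r$, and let
$$f(u):=\frac L2\Big(\|u\|^2-\frac{(1-t)^2}s-\frac{t^2}r\Big)-\frac\mu2Ht(1-t)-\varepsilon t.$$

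The curvature along $d$ is $L\|d\|^2-(L-\mu)H(\sum_{T_0}d_i)^2$. Suppose $d$ has sum zero and at most $s+r$ nonzero entries, of which $l\ge1$ lie in $T_0$. Since $l\le r\le s$,
$$\|d\|^2\ge\Big(\frac1l+\frac1{s+r-l}\Big)\Big(\sum_{T_0}d_i\Big)^2\ge H\Big(\sum_{T_0}d_i\Big)^2.$$
The case $l=0$ is immediate, so Assumption 1 holds.

We have $f(y)=-\varepsilon$, and $f(\mathbf 1_S/s)=0$ when $S\cap T_0=\emptyset$. Let $u\in\Omega_s$. If $j=0$, then $f(u)\ge0$. If $1\le j\le m$, then
$$f(u)\ge\frac L2\Big[\frac{j(1-t)^2}{s(s-j)}+\frac{(r-j)t^2}{rj}\Big]-\frac\mu2Ht(1-t)-\varepsilon t.$$
The quadratic form in $(1-t,t)$ is positive definite exactly when $\kappa>\chi\gamma_j$, and $\gamma_j\le\gamma_m$. So $f(u)>0$ once $\varepsilon>0$ is small enough.

**(iv)** It suffices to treat $\kappa=\kappa_m$. Let $|J|=s$, and put
$$\eta:=\sqrt{\frac s{r-m}},\qquad v:=\big(\sqrt\eta,\sqrt{\kappa_m-1-\eta}\big)^\top,\qquad Z:=I_2+vv^\top.$$
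Then $Z_{11}=1+\eta$ and $Z_{12}^2=(s+m\eta)/(r-m)$. Define
$$f(u):=\tfrac12Q(u)+\tfrac12(\phi_1,\phi_2-1)\,Z^{-1}(\phi_1,\phi_2-1)^\top.$$
Its Hessian has eigenvalues $1$ and $1/\kappa_m$, and it attains its minimum $0$ at $\mathbf 1_{T_0}/\sqrt r$.

For $j=0$ the least value is $1/(2Z_{22})$, attained at $x:=-(Z_{12}/Z_{22})\mathbf 1_J/\sqrt s$. For $1\le j\le m$, insert (12) and minimize over $\phi_1$ and $\phi_2$:
$$2f(u)\ge\Big[\Big(Z+\operatorname{diag}\big(\tfrac{s-j}j,\tfrac j{r-j}\big)\Big)^{-1}\Big]_{22}=\Big(Z_{22}+\frac j{r-j}-\frac{j(s+m\eta)}{(r-m)(s+j\eta)}\Big)^{-1}\ge\frac1{Z_{22}}.$$
Thus $x$ is a spurious $m$-CW point. ∎

**Corollary 1 (The half-support barrier).** *Let $C\ne\{0\}$ be solid, and let $r=s$, $n\ge2s$, $\kappa>1$ and $1\le m<s$. The worst-case ratio of $m$-CW points is at least $1/\kappa$ if and only if $m\ge s/2$. A single projected gradient step from the origin always attains the ratio $1/\kappa$.*

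*Proof.* By Theorems 2 and 4(i), the worst-case ratio is $R_m(s,s)$. It is at least $1/\kappa$ exactly when $2m\ge s$.

A point $x^1\in\operatorname{proj}_{\Omega_s}(-g(0)/L)$ minimizes $\langle g(0),u\rangle+\frac L2\|u\|^2$ over $\Omega_s$. Comparing it with $y/\kappa$, for a global minimizer $y$, gives
$$f(x^1)-f(0)\le\frac1\kappa\Big(\langle g(0),y\rangle+\frac\mu2\|y\|^2\Big)\le\frac{f(y)-f(0)}\kappa.\qquad∎$$

**Remark 2 (Consequences for RZCW-PSS).** Theorems 1 and 2 with $m=0$ apply to every ZCW accumulation point of the method. By Proposition 1, no reservoir lets its subspace, swap or injection steps leave the points of Theorem 4(ii). In that example, a restart sample is better than the current point only if it uses more than $m$ indices of $T_0$. A uniformly random support meets $T_0$ at all with probability at most $rs/n$.

## 5. Numerical Illustration

The table evaluates the formulas for $r=10$; no experiments are involved. The first three rows use $\kappa=4$. The last row gives $(\kappa_m-1)/(\kappa_m+1)$, the recovery threshold expressed as a restricted isometry constant of order $2s$. Entries for $m\ge1$ are sharp, and those for ZCW are sufficient bounds.

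| | ZCW | $m=1$ | $m=5$ | $m=9$ |
|---|---|---|---|---|
| Sparsity $s$ that guarantees $f(x)\le f_{10}$, solid sets | 160 | 145 | 85 | 25 |
| The same, budget sets | 70 | 67 | 50 | 23 |
| Approximation ratio at $s=10$, solid sets | 0.063 | 0.088 | 0.250 | 0.712 |
| Recovery threshold at $s=10$, $C=\mathbb R^n$ | 0.500 | 0.526 | 0.657 | 0.885 |

## 6. Summary and Conclusion

We determined the worst-case quality of points that are optimal under $m$ simultaneous exchanges, for every $1\le m<r$. On solid symmetric sets, each additional exchange saves exactly $\kappa^2-1$ coordinates in the threshold for matching the $r$-sparse optimum. The quadratic dependence on $\kappa$ persists for every $m<r$. The constraint set can matter more than the subspace dimension: replacing $\sum_ix_i\le1$ by $\sum_ix_i=1$ on the orthant makes the dependence linear, already for ZCW points.

The results concern the quality of stationary points and give no bound on the time needed to reach them. Two questions remain open. For ZCW points we only locate the exact constants between the values at $m=0$ and $m=1$. The exact recovery threshold is established only for $C=\mathbb R^n$.
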